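# A Classification of Additive, Monotone, Lattice-Decomposable Information Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic decomposition of Down and Mediano divides Shannon entropy into atoms indexed by sets of outcomes. A quantity is *lattice-decomposable* if it is the measure of a collection of atoms that depends only on the support of the distribution. For two variables, the two marginal entropies, the joint entropy, the mutual information and the Gács–Körner common information are all of this kind. We prove that these five generate every lattice-decomposable quantity of two finite variables that adds over independent systems and does not increase under coarse-graining, even when atoms carry arbitrary real multiplicities. For any number of variables, and on each finite family of supports, such a quantity is a linear combination of entropies of *natural variables*, the partitions compatible with products and local maps. With three variables these entropies span an infinite-dimensional space. The classification extends to the pointwise expressions of Li's Poisson decomposition, with relations in place of partitions. We then turn to the dyadic and triadic systems of James and Crutchfield. No continuous, additive, lattice-decomposable quantity separates them. A continuous quantity that separates them and obeys data processing must switch between at least a constant times $2^m$ entropy expressions on alphabets of size $m$, and this order is attained.

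## I. Introduction

### A. Background

Yeung's $I$-measure [2] represents the joint entropies of $X_1,\dots,X_r$ by a signed measure on the regions of a Venn diagram. Down and Mediano [1] subdivide these regions. To each set $A$ of at least two outcomes they attach an atom of measure

$$\mu(A)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,p_S\log p_S,\qquad p_S=\sum_{e\in S}p_e .$$

The entropy of a variable is the total measure of the atoms on which it is not constant. On $N$ outcomes there are $2^{2^N-N-1}$ sets of atoms, and each gives a different entropy expression [5].

Two applications in [1] suggest that this supply holds useful new quantities. The Gács–Körner common information $C_{\mathrm{GK}}$ [3] is the measure of a set of atoms selected from the support alone. Another such set, called $R_2$, separates the dyadic and triadic systems [4], whose $I$-diagrams coincide.

We ask how far these applications can be taken if the result is to behave as an amount of information. Our two requirements are that the quantity adds over independent systems, and that merging values of a variable does not increase it.

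### B. Relation to other decompositions and characterisations

The sequel [5] studies the sign of the measure on upper sets of atoms. Li's Poisson decomposition [6] refines the atoms further and captures pointwise terms $\log p_S$ at an outcome $e\in S$. The redundancy measure of Makkeh, Gutknecht and Wibral [7] is built from such terms. Our main theorem covers this larger class of expressions too. James and Crutchfield [4] had already noted that $C_{\mathrm{GK}}$, which is additive but discontinuous, separates their two systems.

Additivity is central to the characterisation of entropies by Aczél, Forte and Ng [8], and to the recent classification of conditional entropies [9]. For measures of correlation, the survey [10] reports that much less is known. Fullwood [11] characterises mutual information by a different list of axioms, which includes continuity. Rauh et al. [12] examine the additivity and continuity of particular information decompositions. We know of no earlier classification of the additive monotones in either [1] or [6].

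### C. Main contributions

Section II fixes the definitions. Section III proves the main result, Theorem 7: on any finite family of supports, an additive, monotone, lattice-decomposable quantity is a linear combination of entropies of natural variables. The proof expands the quantity, on all powers of a support at once, into finitely many multiplicative terms. A term that is not an entropy would grow exponentially along suitable sets of outcomes, whereas monotonicity permits only polynomial growth.

Section IV shows that for two variables these quantities are exactly the non-negative combinations of

$$H(X),\quad H(Y),\quad H(X,Y),\quad I(X;Y),\quad C_{\mathrm{GK}}(X;Y).$$

Under our two requirements, the examples in [1] are therefore complete. Infinitely many independent examples appear with three variables, or with two variables in Li's decomposition. The classification also holds when the atoms depend on the probabilities, provided that on each support finitely many expressions are used and the quantity is twice continuously differentiable.

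Section V concerns continuous quantities that separate the dyadic and triadic systems. None is both additive and lattice-decomposable (Theorem 19). Those obeying data processing need at least a constant times $2^m$ expressions on alphabets of size $m$, which is sharp (Theorem 22).

The central argument appears in the text, and the remaining proofs are in the appendix.

## II. Frames, expressions and decomposable quantities

All alphabets are finite, logarithms are in base 2, and the number $r$ of variables is fixed.

**Definition 1.** A **frame** is a non-empty finite set $\Omega$ with variables (partitions) $X_1,\dots,X_r$ that jointly distinguish all its outcomes. A **system** is a frame with a strictly positive distribution, so its frame is its support. A **morphism** $f:\Omega\to\Omega'$ is a map that, for each $i$, sends outcomes agreeing in $X_i$ to outcomes agreeing in $X_i'$.

The product $\Omega\times\Omega'$ has variables $(X_i,X_i')$. A frame is **full** if every combination of values occurs. In the **discrete** frame $D_m$, each variable distinguishes all $m$ outcomes. Constant maps, projections and all maps out of $D_m$ are morphisms, and $D_2^n=D_{2^n}$.

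**Definition 2.** A **quantity** $F$ is a real function of systems that is invariant under isomorphism.

- It is **additive** if $F(\Omega\times\Omega',p\otimes q)=F(\Omega,p)+F(\Omega',q)$.
- It is **monotone** if $F(\Omega',f_*p)\le F(\Omega,p)$ for every surjective morphism $f$. Equivalently, replacing each variable by a function of itself does not increase $F$.
- It **obeys data processing** if passing one variable through a channel does not increase $F$.
- It is **continuous** if it is continuous on the closed simplex of every product of alphabets, where each distribution is regarded as a system on its support.

**Definition 3.** A **pointed expression** on $\Omega$ is a function

$$E(p)=-\sum_{e\in S\subseteq\Omega}c(e,S)\,p_e\log p_S,\qquad c(e,S)\in\mathbb R. \tag{1}$$

An **entropy expression** is a real linear combination of entropies of partitions of $\Omega$.

Since $\log p_\Omega=0$, we always choose $c(e,\Omega)$ so that $\sum_{S\ni e}c(e,S)=0$. Then (1) is continuous and homogeneous of degree one on all non-negative weight vectors, and it vanishes at point masses. In an entropy expression, $c(e,S)$ does not depend on $e\in S$. The measure of any real combination of atoms is an entropy expression [1].

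**Definition 4.** A quantity is **lattice-decomposable** if on each frame $\Omega$ it agrees with one entropy expression $E_\Omega$ at all strictly positive distributions. It is **event-decomposable** if the same holds with a pointed expression.

The first notion includes that of [1], where $E_\Omega$ is the measure of a set of atoms. At a distribution with zeros, $E_\Omega$ may differ from the value of $F$ on the smaller support. This happens for $C_{\mathrm{GK}}$.

We use the following standard fact.

**Lemma 5.** *Let $f_1,\dots,f_k$ be pairwise non-proportional real polynomials, irreducible over $\mathbb C$ and positive on a non-empty open set. If polynomials $R_j$ satisfy $\sum_jR_j\log f_j=0$ there, then every $R_j$ is zero.*

In particular, the coefficients in (1) are unique. We write $c_\Omega$ for those of $E_\Omega$, and say that $S$ **occurs** in an expression if some $c(e,S)$ is non-zero. Restricting to weights supported in $A$ gives a pointed expression on $A$, in which each $S$ is replaced by $S\cap A$. For $e\in A$, its coefficient at $(e,A)$ is

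$$\varphi_\Omega(e,A)=\sum_{S\supseteq A}c_\Omega(e,S).$$

These numbers determine $c_\Omega$ by Möbius inversion.

## III. Classification of additive monotones

### A. Natural variables

**Definition 6.** A **natural relation** $N$ assigns a reflexive relation to every frame, subject to two rules. Morphisms send related pairs to related pairs, and a pair in a product is related exactly when both of its components are. A **natural variable** is a natural relation that is always an equivalence relation, and hence a partition.

Writing $N(e)$ for the set of outcomes to which $e$ is related, we put

$$H_N(p)=-\sum_e p_e\log p_{N(e)} .$$

This is the similarity-sensitive entropy of Leinster and Cobbold [13] for a zero–one similarity. For a natural variable it is the Shannon entropy. Each joint variable $X_I=(X_i)_{i\in I}$ is natural, as is the Gács–Körner common part $X_1\wedge X_2$.

The product rule makes $H_N$ additive. The morphism rule gives $(f_*p)_{N(f(e))}\ge p_{N(e)}$, so $H_N$ is monotone. Our main result is a converse.

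**Theorem 7.** *Let $F$ be additive, monotone and event-decomposable. For every finite family of frames there are natural relations $N_1,\dots,N_k$ and real numbers $m_1,\dots,m_k$ such that*

$$F=\sum_{j=1}^k m_jH_{N_j}$$

*on all systems whose frames belong to the family. If $F$ is lattice-decomposable, the $N_j$ can be taken to be natural variables.*

### B. Behaviour under products

**Lemma 8.** *If $F$ is additive and event-decomposable, every set occurring in $E_{\Omega\times\Omega'}$ is a rectangle $S\times S'$.*

For the rest of this section, $F$ satisfies the hypotheses of Theorem 7. Additivity lets us remove surjectivity and positivity from the definition of monotonicity.

**Lemma 9.** *For every morphism $f:\Omega\to\Omega'$ and every distribution $p$ on $\Omega$, possibly with zeros, $E_{\Omega'}(f_*p)\le E_\Omega(p)$. Moreover,*

$$\varphi_\Omega(e,A)=\varphi_{\Omega\times\Omega'}\big((e,f(e)),\,A\times f(A)\big). \tag{2}$$

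Fix a frame $\Omega$, and let $\mathcal P$ be the finite set of pairs $(e,A)$ with $e\in A\subseteq\Omega$. For $\mathbf e\in A\subseteq\Omega^n$, define the **shadow**

$$\operatorname{sh}(\mathbf e,A)=\{(e_i,\pi_iA):1\le i\le n\}\subseteq\mathcal P,$$

where $\pi_i$ is the $i$-th projection. Finitely many numbers now describe $F$ on all powers of $\Omega$.

**Proposition 10.** *There are a family $\mathcal K$ of subsets of $\mathcal P$ and non-zero reals $(m_K)_{K\in\mathcal K}$ such that, for all $n\ge1$ and $\mathbf e\in A\subseteq\Omega^n$,*

$$\varphi_{\Omega^n}(\mathbf e,A)=\sum_{K\in\mathcal K}m_K\,\mathbf 1[\operatorname{sh}(\mathbf e,A)\subseteq K]. \tag{3}$$

*Each $K\in\mathcal K$ has the following properties.*

1. *It contains $(e,\{e\})$ for every $e$.*
2. *If $\operatorname{sh}(\mathbf e,A)\subseteq K$ and $f:\Omega^n\to\Omega$ is a morphism, then $(f(\mathbf e),f(A))\in K$.*
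3. *If $F$ is lattice-decomposable and $(e,A)\in K$, then $(a,A)\in K$ for all $a\in A$.*

### C. A growth bound and its consequence

**Definition 11.** A **test** is a pair $\tau=(\mathbf e,B)$ with $\mathbf e\in\Omega^n$ and $B\subseteq\Omega^n\setminus\{\mathbf e\}$, for some $n$. Its size is $|B|$, and its value is

$$\psi(\tau)=\sum_{S\ni\mathbf e,\ S\cap B=\varnothing}c_{\Omega^n}(\mathbf e,S).$$

This is the coefficient of $-x\log x$ when a small weight $x$ at $\mathbf e$ is added to positive weights on $B$.

**Lemma 12.** *There is a constant $C$, depending only on $F$ and $\Omega$, such that every test of size $b$ has $|\psi(\tau)|\le C(1+b)^6$.*

This weak bound determines the shape of each $K$.

**Proposition 13.** *For each $K\in\mathcal K$ and $e\in\Omega$ there is a set $N_K(e)\ni e$ such that $(e,A)\in K$ exactly when $e\in A\subseteq N_K(e)$.*

*Proof.* By Möbius inversion, define integers $c_K(e,S)$ for $S\ni e$ by

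$$\sum_{S\supseteq A}c_K(e,S)=\mathbf 1[(e,A)\in K].$$

By property 1 they sum to one. Given $\mathbf e\in\Omega^n$, assign to each box $S_1\times\dots\times S_n\ni\mathbf e$ the **$K$-weight** $\prod_ic_K(e_i,S_i)$. Other sets have $K$-weight zero. By (3), $c_{\Omega^n}(\mathbf e,\cdot)$ is the sum of these weights with coefficients $m_K$, because the two have the same sums over supersets.

Let $\psi_K(\mathbf e,B)$ be the total $K$-weight of the boxes disjoint from $B$. This is an integer, and $\psi=\sum_Km_K\psi_K$. Its values for $n=1$ determine $c_K$, so distinct $K$ give distinct functions $\psi_K$.

*Step 1: $|\psi_K|\le1$.* Define the wedge of two tests by

$$(\mathbf e,B)\vee(\mathbf e',B')=\Big((\mathbf e,\mathbf e'),\ (B\times\{\mathbf e'\})\cup(\{\mathbf e\}\times B')\Big).$$

Sizes add. A box $S\times S'$ containing $(\mathbf e,\mathbf e')$ avoids the new set exactly when $S$ avoids $B$ and $S'$ avoids $B'$. Hence $\psi_J(\tau\vee\tau')=\psi_J(\tau)\psi_J(\tau')$ for every $J\in\mathcal K$.

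We isolate one term as in Dedekind's proof that characters are independent. Fix $K$. For each $K'\ne K$ in $\mathcal K$, choose a test $\sigma_{K'}$ on which $\psi_K$ and $\psi_{K'}$ differ. The product

$$\Pi(J)=\prod_{K'\ne K}\big(\psi_J(\sigma_{K'})-\psi_{K'}(\sigma_{K'})\big)$$

is non-zero exactly when $J=K$. Expanding it shows that

$$m_K\Pi(K)\,\psi_K(\tau)^t=\sum_Jm_J\Pi(J)\,\psi_J(\tau)^t$$

is a linear combination of values of $\psi$, with coefficients independent of $t$. Each value is taken at a wedge of $t$ copies of $\tau$ with some of the $\sigma_{K'}$. By Lemma 12 it is $O(t^6)$. Letting $t\to\infty$ gives $|\psi_K(\tau)|\le1$.

*Step 2: $\psi_K\in\{0,1\}$.* The $K$-weight of the boxes that meet $B$ is $h=1-\psi_K(\mathbf e,B)$, which lies in $\{0,1,2\}$ for every test. For the test $((\mathbf e,\mathbf e),B\times B)$ this weight is $h^2$. Thus $h\ne2$.

*Step 3: $\psi_K$ is multiplicative under unions.* Fix $e\in\Omega$ and $B,B'\subseteq\Omega\setminus\{e\}$. Let $h$, $h'$ and $j$ be the $K$-weights of the sets that meet $B$, that meet $B'$, and that meet both. The boxes through $(e,e)$ that meet $(B\times B')\cup(B'\times B)$ have weight

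$$2hh'-j^2\in\{0,1\}.$$

If $hh'=0$, this forces $j=0$. If $hh'=1$, it forces $j=\pm1$. In that case the sets meeting $B\cup B'$ have weight $2-j\in\{0,1\}$, so $j=1$. Thus $j=hh'$ always, and

$$\psi_K(e,B\cup B')=1-h-h'+j=\psi_K(e,B)\,\psi_K(e,B').$$

Put $N_K(e)=\{e\}\cup\{a\ne e:\psi_K(e,\{a\})=0\}$. Then $\psi_K(e,B)=\mathbf 1[B\cap N_K(e)=\varnothing]$ for all $B$. These values determine $c_K(e,\cdot)$, which is therefore the unit mass at $N_K(e)$. ∎

*Proof of Theorem 7.* Let $\Omega$ be the product of the frames in the family. Proposition 13 and (3) give $E_\Omega=\sum_Km_KH_{N_K}$. It remains to extend each $N=N_K$ to a natural relation.

Suppose $t_i\in N(s_i)$ for $1\le i\le n$. The shadow of $(\mathbf s,\{\mathbf s,\mathbf t\})$ lies in $K$. By property 2, $f(\mathbf t)\in N(f(\mathbf s))$ for every morphism $f:\Omega^n\to\Omega$.

We now use the classical construction that defines a relation from the operations preserving it [14], [15]. Let $(s_i,t_i)_{i\le n}$ list all the pairs of $N$. On a frame $\Lambda$, relate $f(\mathbf s)$ to $f(\mathbf t)$ for every morphism $f:\Omega^n\to\Lambda$. Constant maps give reflexivity, and composition gives the morphism rule. The product rule holds because a morphism into a product is a pair of morphisms. On $\Omega$ this relation lies within $N$ by the previous paragraph, and it contains $N$ because projections are morphisms.

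Suppose $F$ is lattice-decomposable and $a\in N(e)$. Property 3 gives $N(e)\subseteq N(a)$. In particular $e\in N(a)$, so the reverse inclusion holds too. Thus $N$ is an equivalence relation on $\Omega$. On each frame, replace the extension by the equivalence relation it generates. This changes nothing on $\Omega$ and preserves the morphism rule. It also preserves the product rule, since by reflexivity we may move in one factor at a time.

Finally, multiply a system from the family by point masses on the other factors of $\Omega$. The expressions $E_\Lambda$ and $H_N$ remain additive at distributions with zeros, by continuity, and they vanish at point masses. The identity on $\Omega$ therefore gives the identity for that system. ∎

## IV. Quantities of Information

### A. Two variables

**Theorem 14.** *A lattice-decomposable quantity of two variables is additive and monotone if and only if it is a non-negative linear combination of*

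$$H(X),\quad H(Y),\quad H(X,Y),\quad I(X;Y),\quad C_{\mathrm{GK}}(X;Y).$$

*Among these combinations:*

1. *those that are measures of sets of atoms are exactly zero and the five listed;*
2. *those that obey data processing are exactly $cI(X;Y)+dC_{\mathrm{GK}}(X;Y)$ with $c,d\ge0$.*

**Remark 15.** Each hypothesis is needed, even for membership of the linear span. The Rényi entropy of $X$ of order two is additive and monotone. The entropy of the set of values of $Y$ compatible with $X$ is additive and lattice-decomposable. The quantity equal to zero on full frames and to $I(X;Y)$ otherwise is monotone and lattice-decomposable. A member of the span that vanishes on full frames is a multiple of $C_{\mathrm{GK}}$. The last two examples vanish there but are positive on the frame $\{00,01,11\}$, where $C_{\mathrm{GK}}=0$.

### B. Infinite families

**Example 16 (Three variables).** For a prime $\ell$, let $T_\ell$ be the frame $\{x+y+z=0\}\subseteq\mathbb Z_\ell^3$. On any frame, let $V_\ell$ be the joint variable of all morphisms to $T_\ell$. It records all the modular-sum gates that can be read locally from the system. Such morphisms are the Abelian embeddings studied by Bhangale, Khot and Minzer [16].

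The variable $V_\ell$ is natural. The morphism rule follows by composition. Applying that rule to the projections and to the inclusions $\omega\mapsto(\omega,\omega')$ and $\omega'\mapsto(\omega,\omega')$ gives the product rule.

Let $k\ne\ell$ be prime. If $f(x)+g(y)+h(-x-y)=0$ for maps $\mathbb Z_k\to\mathbb Z_\ell$, then $f-f(0)$ is a homomorphism. So $f$ is constant, and likewise $g$ and $h$. Hence $H(V_\ell)$ is zero on uniform $T_k$, while it is $2\log\ell$ on uniform $T_\ell$.

By contrast, a variable built from $X,Y,Z$ by joins and common parts has entropy $\kappa\log k$ on uniform $T_k$, with $\kappa$ independent of $k$. The $H(V_\ell)$ are therefore linearly independent, even modulo the entropies of all such variables.

**Example 17 (The Poisson decomposition).** For two variables, let $N_k$ relate the start of a walk of $k$ steps to its end. Odd steps keep $X$ fixed, even steps keep $Y$ fixed, and a step may stay in place. This relation is natural. Take a frame that is one long alternating path $\omega_0,\omega_1,\dots$. There $N_k(\omega_0)=\{\omega_0,\dots,\omega_k\}$, so uniqueness of coefficients makes the $H_{N_k}$ linearly independent.

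For two variables, additive monotones thus span four dimensions in the logarithmic decomposition and infinitely many in Li's.

### C. Logarithmically decomposable quantities

In [1], a quantity is called logarithmically decomposable if its set of atoms may also change from one region of the simplex to another. Such a change cannot be made smoothly.

**Proposition 18.** *Suppose a function of the strictly positive distributions on a frame is twice continuously differentiable, and agrees at each point with one of finitely many entropy expressions. Then it is a single entropy expression.*

Theorems 7 and 14 therefore apply to every additive, monotone, logarithmically decomposable quantity that is twice continuously differentiable on each support.

## V. The Dyadic and Triadic Systems

Let $a,b,c$ be independent uniform bits. The **dyadic** system of [4] is $X=(a,b)$, $Y=(b,c)$, $Z=(c,a)$. The **triadic** system is $X=(a,c)$, $Y=(b,c)$, $Z=(a\oplus b,c)$.

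### A. Additive separation

On full frames, monotonicity is not needed.

**Theorem 19.** *For any $r$, let $F$ be additive and event-decomposable. There are constants $a_I$ such that $F=\sum_Ia_IH(X_I)$ on every system with a full frame. If $F$ is continuous, this holds on all systems.*

Mix each of the two systems with the uniform distribution on its 64 possible outcomes, using the same positive weight. The mixtures have full frames and identical joint entropies. So an additive, event-decomposable quantity gives them the same value, however small the weight.

Down and Mediano also ask whether their atoms can supply a partial information decomposition in the sense of [17]. The theorem rules out one form of this.

**Corollary 20.** *If an additive, event-decomposable redundancy $R$ satisfies $0\le R\le\min\{I(X;Z),I(Y;Z)\}$ on all systems, then $R=0$ on every full frame.*

*Proof.* On full frames, $R$ is a fixed combination of the seven regions of the $I$-diagram. By continuity, this combination satisfies both bounds at all distributions. Testing a bit shared by a proper subset of the variables removes every region except the co-information. Testing the XOR gate removes that region too. ∎

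The set $R_2$ used in [1] consists of the atoms containing two outcomes that differ in all three variables. Its measure is continuous, lattice-decomposable and separates the two systems, so it cannot be additive. Additivity in fact fails by an exponential amount.

**Proposition 21.** *On $n$ independent copies of the triadic system, whose joint entropy is $3n$ bits, $\mu(R_2)=2^n-1$ bits.*

### B. Separation under data processing

We now drop additivity and let the expression depend on the probabilities. Write $[m]=\{1,\dots,m\}$. Let $P_F(m)$, the **number of pieces**, be the least size of a list of pointed expressions on $[m]^3$ such that $F$ agrees with a member of the list at each strictly positive distribution. It is infinite if there is no finite list.

**Theorem 22.** *Let $F$ be a continuous quantity of three variables that obeys data processing and separates the dyadic and triadic systems. Then there is $m_0$ such that*

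$$P_F(m)\ge2^{m-m_0}\qquad\text{for all }m\ge m_0 .$$

*The quantity*

$$G=\max_{f\text{ binary}}\big[I(f(X);Y)+I(f(X);Z)\big]$$

*satisfies these hypotheses and uses at most $2^{m-1}$ entropy expressions on $[m]^3$.*

## VI. Conclusion

### A. Main Contributions

On any finite family of supports, additive and monotone lattice-decomposable quantities are linear combinations of entropies of natural variables. For two variables they are generated by the five examples in [1], while three variables admit infinitely many independent examples. A continuous separation of the dyadic and triadic systems that obeys data processing needs order $2^m$ pieces, and this many suffice.

### B. Limitations

For three or more variables, we do not determine which signed combinations in Theorem 7 are monotone, and the combination obtained may depend on the family of supports. We also do not classify the additive, monotone, logarithmically decomposable quantities that fail to be twice continuously differentiable on some support.

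### C. Implications

Within the lattice-decomposable class, the search for additive monotones becomes a search for natural variables. Once those variables are adjoined to a system, Yeung's original $I$-measure expresses the quantity. The finer atoms of [6] behave differently, since Example 17 gives additive monotones outside this description.

## Appendix: Proofs for results

### Proof of Lemma 5

Suppose $R_1\ne0$, and restrict to a generic real line meeting the open set. On this line $R_1$ is not identically zero, $f_1$ is non-constant, and $f_1$ shares no complex zero with any other $f_j$. Continue the identity analytically around a loop enclosing one zero of $f_1$ and no other zero of any $f_j$. The function $\log f_1$ changes by a non-zero constant, and the other logarithms are unchanged. Hence $R_1$ vanishes on the line, a contradiction. ∎

### Proof of Lemma 8

By additivity and homogeneity, all positive weight vectors $v,w$ satisfy

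$$E_{\Omega\times\Omega'}(v\otimes w)=w_{\Omega'}E_\Omega(v)+v_\Omega E_{\Omega'}(w).$$

The weight of a set $S$ is the bilinear form $\sum_{(e,e')\in S}v_ew_{e'}$. For a rectangle, this is a product of two linear forms. Otherwise its matrix has rank at least two, so the form is irreducible. Distinct sets give non-proportional forms. By Lemma 5, $\sum_{(e,e')\in S}c((e,e'),S)v_ew_{e'}$ is the zero polynomial for every non-rectangle $S$. ∎

### Proof of Lemma 9

By continuity, the expressions are additive and monotone under surjective morphisms even at distributions with zeros. Let $D$ be the discrete frame on the set $\{*\}\sqcup\Omega'$. Define $g:\Omega\times D\to\Omega'$ by $g(\omega,*)=f(\omega)$ and $g(\omega,\omega')=\omega'$. Outcomes that agree in a variable have the same second coordinate, so $g$ is a morphism. It is surjective, and therefore

$$E_{\Omega'}(f_*p)\le E_{\Omega\times D}(p\otimes\delta_*)=E_\Omega(p).$$

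Apply this to $\Gamma(\omega)=(\omega,f(\omega))$ and to the projection that undoes $\Gamma$. We obtain $E_{\Omega\times\Omega'}(\Gamma_*p)=E_\Omega(p)$, and hence $\varphi_\Omega(e,A)=\varphi_{\Omega\times\Omega'}(\Gamma(e),\Gamma(A))$. A rectangle contains $\Gamma(A)$ exactly when it contains $A\times f(A)$, so Lemma 8 gives (2). ∎

### Proof of Proposition 10

By Lemma 8, a set occurring in $E_{\Omega^n}$ is a rectangle when any one coordinate is split from the rest. It is therefore a box. So $\varphi_{\Omega^n}(\mathbf e,A)$ depends only on the list of pairs $(e_i,\pi_iA)$. Permuting coordinates is an isomorphism, so the order is irrelevant. Equation (2), with $f$ a projection, shows that repetitions are irrelevant. Thus $\varphi_{\Omega^n}=\theta\circ\operatorname{sh}$ for one function $\theta$ on the non-empty subsets of $\mathcal P$.

Möbius inversion gives $\theta(U)=\sum_{K\supseteq U}m_K$. Let $\mathcal K$ consist of the non-empty $K$ with $m_K\ne0$. This proves (3).

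Suppose $W\ne\varnothing$ and $y\in\mathcal P$ satisfy

$$\theta(U)=\theta(U\cup\{y\})\quad\text{for all }U\supseteq W. \tag{4}$$

Then $\sum_{K\supseteq U,\,y\notin K}m_K=0$ for all such $U$. If some member of $\mathcal K$ contained $W$ but not $y$, taking $U$ to be a maximal such member would give a contradiction. Hence every $K\in\mathcal K$ containing $W$ contains $y$.

For property 2, take $W=\operatorname{sh}(\mathbf e,A)$ and $y=(f(\mathbf e),f(A))$. Any $U\supseteq W$ is the shadow of some $((\mathbf e,\mathbf e'),A\times A')$. Equation (2), for the morphism that applies $f$ to the first $n$ coordinates, gives (4). Property 1 follows by taking $f$ constant, since $K$ is non-empty.

For property 3, take $W=\{(e,A)\}$ and $y=(a,A)$. Realise $U$ by a list in which $(e,A)$ appears twice, and change one occurrence to $(a,A)$. For an entropy expression, $\varphi$ does not depend on the marked outcome. This gives (4). ∎

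### Proof of Lemma 12

We first bound $F$ by entropy. Apply Proposition 10 to $D_2$. By properties 1 and 2, with $f$ exchanging the two outcomes, each $K$ consists either of the two singleton pairs or of all four pairs. So $\varphi_{D_2^n}(\mathbf e,A)$ has one value $-\gamma$ for all $n$ and all $|A|\ge2$. It is zero on singletons by normalisation. These are the values for $\gamma H(p)$, so $E_{D_2^n}(p)=\gamma H(p)$.

Every distribution on a frame $\Lambda$ is the image of a distribution of equal entropy on some $D_2^n$. It also maps to the one-outcome frame. Lemma 9 therefore gives

$$0\le E_\Lambda(p)\le\gamma H(p). \tag{5}$$

Now take a test $(\mathbf e,B)$ of size $b$, and write $\psi$ for its value. If $b=0$ then $\psi=0$, so assume $b\ge1$. Restrict $E_{\Omega^n}$ to $B\cup\{\mathbf e\}$. By (3) and Möbius inversion, each coefficient of the restriction has magnitude at most $2^b\sum_K|m_K|$. The coefficient of $(\mathbf e,\{\mathbf e\})$ is $\psi$.

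Put weight $x\in[0,1]$ on $\mathbf e$ and weight 4 on each point of $B$. The expression becomes $-\psi x\log x+R(x)$, which is $O(b^2)$ by (5) and homogeneity. The function $R$ has at most $(b+1)2^b$ terms. Each is a coefficient, times $x$ or 4, times $\log(4k)$ or $\log(4k+x)$, where $1\le k\le b$.

Hence $R$ is analytic for $|x|<4$ and bounded by $C_1^b$ for $|x|\le2$, with $C_1$ independent of the test. By Cauchy's estimates, a Taylor polynomial $Q$ of degree at most $d=O(b)$ is within 1 of $R$ on $[0,1]$. We may take $d\ge1$. Thus

$$|Q(x)-\psi x\log x|\le\delta=O(b^2)\quad\text{on }[0,1].$$

Markov's inequality [18] states that $\|Q'\|\le2d^2\|Q\|$ in the supremum norm on $[0,1]$, for polynomials of degree at most $d$. Applied twice, it gives $\|Q''\|\le4d^4(\delta+|\psi|)$. The second difference of $x\log x$ at $0,h,2h$ is $2h$, so

$$2h|\psi|\le4\delta+4d^4h^2(\delta+|\psi|).$$

Taking $h=1/(4d^4)$ yields $|\psi|\le(16d^4+1)\delta=O(b^6)$. ∎

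### Proof of Theorem 14

Let $V$ be a natural variable. Let $L$ be the two-outcome frame on which only $X$ varies, and $L'$ the one on which only $Y$ varies.

The indicator of any value of $X$ is a morphism to $L$. So if $V$ separates $L$, it determines $X$ on every frame. Also, $L$ maps onto any two outcomes that agree in $Y$. So if $V$ does not separate $L$, it is always a function of $Y$. Likewise, $V$ either always determines $Y$ or is always a function of $X$.

Thus $V$ is $X$, $Y$ or $(X,Y)$, or else it is a function of $X\wedge Y$. In the last case, the same argument with $D_2$ shows that $V$ is $X\wedge Y$ or constant. Theorem 7 now gives

$$F=aH(X)+bH(Y)+cI(X;Y)+dC_{\mathrm{GK}}(X;Y)$$

on each finite family. These four functions are linearly independent on the frames $L$, $L'$, $D_2$ and $\{0,1\}^2$. Including those frames in every family shows that the coefficients are universal.

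Carry a uniform bit from $D_2$ to the diagonal of $\{0,1\}^2$, then to $L$ or $L'$, and then to a point. Lemma 9 gives

$$a+b+c+d\ \ge\ a+b+c\ \ge\ \max\{a,b\},\qquad a,b\ge0. \tag{6}$$

If $c\ge0$, all four coefficients are non-negative. If $c<0$, then

$$F=(a+c)H(X)+(b+c)H(Y)-cH(X,Y)+dC_{\mathrm{GK}}(X;Y)$$

has non-negative coefficients. Conversely, the five listed quantities are additive and monotone, and they are measures of sets of atoms [1].

At a uniform distribution on two outcomes, a set of atoms has measure 0 or 1. In that case $a$, $b$, $a+b+c$ and $a+b+c+d$ lie in $\{0,1\}$. The six solutions of (6) give zero and the five listed quantities. This proves statement 1.

Independent pairs can be created from a point by local channels, so data processing forces $a=b=0$. Conversely, a channel can be realised by adjoining independent private noise and then merging values. When $a=b=0$, neither step increases $F$. This proves statement 2. ∎

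### Proof of Proposition 18

Extend the function homogeneously to the positive cone. Up to a constant factor, a non-zero entropy expression has Hessian

$$M(w)=\sum_Sc_S\,\mathbf 1_S\mathbf 1_S^{\mathsf T}/w_S ,$$

with some $c_S\ne0$. We claim that, away from the hyperplanes $w_T=0$, its complex zero set has codimension at least two.

Otherwise $M$ vanishes on an irreducible conical hypersurface $W$ different from these hyperplanes. Fix $S$ with $c_S\ne0$, and take a generic point $z$ of a component of $W\cap\{w_S=0\}$. That component has codimension two. So the vectors $\mathbf 1_T$ with $z_T=0$ lie in a space of dimension at most two.

Such a space projects injectively onto two coordinates, and hence contains at most three non-zero zero–one vectors. Their matrices $\mathbf 1_T\mathbf 1_T^{\mathsf T}$ are linearly independent. A suitable linear functional of $M(w)$ therefore equals $c_S/w_S+O(1)$ near $z$. This is unbounded as $w\to z$ within $W$ and off the hyperplanes, which proves the claim.

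For each distinct expression in the list, take the closure of the interior of the set where it agrees with the function. These finitely many closed sets cover the cone. Where two of them meet, the two Hessians agree. They are therefore disjoint outside an algebraic set of codimension at least two. The complement of that set in the cone is connected and dense, so one expression suffices. ∎

### Proof of Theorem 19

In a full frame, an **$i$-row** is the set of outcomes with one given value of $X_i$. The **section** of a set $S$ in that row is the set of values that the other variables take there on $S$.

**Lemma 23.** *Let a pointed expression on a full frame be invariant under permutations of each alphabet. Suppose that, for each $i$, every set occurring in it either lies in one $i$-row or has the same section in all $i$-rows. Then it is a linear combination of the $H(X_I)$.*

*Proof.* Let $S$ occur, and let $I$ index the variables constant on $S$. Every other coordinate can be changed freely within $S$, so $S=\{X_I=x_I\}$. The permutations act transitively on outcomes, so $c(e,S)$ depends only on $I$. ∎

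Let $\Omega$ be full. The expression $E_\Omega$ is invariant under permutations of each alphabet. We check the other hypothesis for $i=1$, where we may assume that $X_1$ has two distinct values $a,a'$.

Let $L$ be the two-outcome frame on which only $X_1$ varies. The rows of $\Omega\times L$ are indexed by a value of $X_1$ and a bit. By Lemma 8 and invariance, a set $S$ occurring in $E_{\Omega\times L}$ remains a rectangle under every permutation of these rows.

Suppose $S$ meets two rows $u,u'$, and let $u''$ be any third row. Move these rows to $(a,0)$, $(a',1)$ and $(a,1)$. The resulting rectangle uses both outcomes of $L$, so the sections at $u$ and $u''$ are equal. Exchanging the roles of $u$ and $u'$ shows that all sections are equal.

By additivity, $E_\Omega$ is the restriction of $E_{\Omega\times L}$ to $\Omega\times\{0\}$. Its sets therefore satisfy the same alternative. The argument applies to every $i$, so Lemma 23 gives $E_\Omega=\sum_Ia_IH(X_I)$.

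Put $\Omega_0=\{0,1\}^r$. The expression on $\Omega\times\Omega_0$ restricts to those on $\Omega$ and on $\Omega_0$. The non-empty joint entropies are linearly independent on $\Omega_0$, so one choice of coefficients serves every full frame. The statement for continuous $F$ follows by taking limits. ∎

### Proof of Proposition 21

Put $q=2^n$. The outcomes are the $q^3$ equally likely tuples $(c,x,y,z)$ in $(\mathbb F_2^n)^4$ with $x+y+z=0$. Call two outcomes linked if they agree in a variable. Distinct outcomes agree in at most one.

The atoms on which no variable is constant have total measure $I(X;Y;Z)=0$. We obtain $R_2$ by removing from them those whose outcomes are pairwise linked.

Each removed atom contains a triple on which no variable is constant. The three pairs of this triple agree in three different variables. For one value of $c$, the triple is therefore

$$(x+d,y,z),\quad(x,y+d,z),\quad(x,y,z+d),\qquad d=x+y+z\ne0 .$$

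There are $q^3(q-1)$ such triples. The only further outcome linked to all three is $(x+d,y+d,z+d)$. It completes a quadruple whose four triples are all of this form. Thus the removed atoms are these triples and $q^3(q-1)/4$ quadruples.

Since $\mu(1,1,1)=3\log3-6$ and $\mu(1,1,1,1)=20-12\log3$, homogeneity gives them total measure

$$(q-1)\big[(3\log3-6)+(5-3\log3)\big]=-(q-1).$$

Hence $\mu(R_2)=q-1$. ∎

### Proof of Theorem 22

*The example.* The quantity $G$ is a maximum of $2^{m-1}$ entropy expressions, so it is continuous. Channels on $Y$ or $Z$ cannot increase it. Mutual information is convex in the channel, so allowing $f$ to be random does not change the maximum. Hence channels on $X$ cannot increase it either. On the triadic system, $f(X)=c$ gives $G=2$. On the dyadic system, $I(f(X);b)+I(f(X);a)\le H(f(X))\le1$.

*The lower bound.* By continuity, a finite list for $[m]^3$ is valid on the closed simplex. It then restricts to a list for any smaller alphabets. We may therefore assume that every $P_F(m)$ is finite.

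Call an expression on a full frame **active** if it equals $F$ on a non-empty open set. The active members of a finite list suffice on a dense set, and hence on the whole closed simplex.

Fix a variable and two of its values $a,a'$. Call an expression **indifferent** to $a,a'$ if it is invariant under exchanging them, and every set occurring in it lies in one row or has equal sections $S_a=S_{a'}$.

*Step 1: some active expression is not indifferent to some pair.* Otherwise, by Lemma 23, every active expression is a combination of joint entropies. For $s\in[0,1]$, take independent bits whose biases depend continuously on $s$. Let $U,V$ be uniform, let $C,P_1,P_2,P_3$ have entropy $s$, and let $A_1,A_2,A_3,W$ have entropy $1-s$. Put

$$X=(U,C,A_1,A_2,P_1),\quad Y=(V,C,A_2,A_3,P_2),\quad Z=(U\oplus V\oplus W,C,A_3,A_1,P_3).$$

For every $s$, the single, pair and triple entropies are 3, 5 and 6. Along this path $F$ is continuous and takes finitely many values, so it is constant. The endpoints are the dyadic and triadic systems with independent private bits attached. Data processing in both directions shows that those bits do not affect $F$. This contradicts separation.

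*Step 2: splitting rows.* Let $E$ be active and not indifferent to the values $a,a'$ of a variable with alphabet $\mathcal A$. Let $m_0$ be the largest alphabet size of its frame. Take $m\ge m_0$ and regard $\mathcal A$ as a subset of $[m]$.

Consider the $2^{m-|\mathcal A|}$ maps $\sigma:[m]\to\mathcal A$ that fix $\mathcal A$ and send every other letter to $a$ or $a'$. Given weights $q$ summing to one on each fibre of $\sigma$, split the rows of $p$ by

$$p^{\sigma,q}(j,\cdot)=q_j\,p(\sigma(j),\cdot).$$

Data processing in both directions gives $F(p^{\sigma,q})=F(p)$. The list for $[m]^3$ is finite, so some member $E_\sigma$ satisfies $E_\sigma(p^{\sigma,q})=E(p)$ on an open set of pairs $(p,q)$. By analyticity and continuity, this identity holds for all $(p,q)$. It remains to show that the $E_\sigma$ are distinct.

*Step 3: distinctness.* Suppose $E_\sigma=E_{\sigma'}$, with $\sigma(j)=a$ and $\sigma'(j)=a'$. Let $E'$ be its restriction to the original frame together with row $j$. Moving a fraction $t$ of row $a$ of $p$ into row $j$ leaves $E'$ equal to $E(p)$. The same holds for row $a'$.

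Under the first move, a set $S$ has weight $(1-t)u+tv$, where $u,v$ are zero–one linear forms in $p$. Suppose $S$ meets at least two rows and $S_a\ne S_j$. Then $u$ and $v$ are linearly independent, so this polynomial is irreducible, and it determines $S$. The weights of the individual outcomes are linearly independent polynomials in $(p,t)$. By Lemma 5, $S$ does not occur in $E'$. The second move gives the same conclusion for $a'$.

Every set occurring in $E'$ therefore lies in one row or has $S_a=S_j=S_{a'}$. Restricting to $\mathcal A$ shows that the sets of $E$ have the form required for indifference.

Hold the other rows fixed, and let rows $a,j,a'$ carry weight vectors $\alpha,\xi,\beta$ with sum $z$. Grouping terms by the row of their marked outcome gives

$$E'(\alpha,\xi,\beta)=\Lambda_a(\alpha;z)+\Lambda_j(\xi;z)+\Lambda_{a'}(\beta;z)+\Lambda_0(z),$$

where each of the first three terms vanishes when its first argument is zero. The two moves, at $t=0$ and $t=1$, give

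$$E(\alpha,\beta)=E'(\alpha,0,\beta)=E'(0,\alpha,\beta)=E'(\alpha,\beta,0).$$

With $z=\alpha+\beta$, it follows that $\Lambda_a(\alpha;z)=\Lambda_j(\alpha;z)$ and $\Lambda_{a'}(\beta;z)=\Lambda_j(\beta;z)$. So $E(\alpha,\beta)$ is symmetric, and $E$ is indifferent to $a,a'$. This contradiction proves $P_F(m)\ge2^{m-|\mathcal A|}\ge2^{m-m_0}$. ∎
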